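# Where to Cut a Time Series: Determinant Rules for Divide-and-Conquer Inference in Autoregressions and Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer inference for time series cuts $T$ observations into $K$ consecutive subsequences, raises each subsequence likelihood to the power $K$, and reports the Wasserstein barycenter of the resulting posteriors. With equal lengths, the bias of the subsequence estimators displaces the barycenter once $K$ is of order $T^{1/2}$. We ask whether moving the cuts can remove this bias. We show that it can in two classes of correctly specified models, with regular priors and with each subsequence likelihood conditioned on the observations just before it. In both classes, the leading bias is the Fisher gradient of a log-determinant, and a single stopping time cancels all of its coordinates. For stable Gaussian vector autoregressions of any fixed dimension and order, the barycenter then recovers the joint posterior to within $o_P(T^{-1/2})$ for growing $K=o(T^{3/4})$. For irreducible finite Markov chains with a known transition graph, a randomized rule that counts spanning trees makes the whole empirical transition matrix unbiased up to an exponentially small error. This allows $K=o(T/\log T)$.

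## 1 Introduction

A posterior based on a long record can be approximated by analysing pieces of the record separately and combining the results. Ou et al. (2021) developed such a method for time series, called DC-BATS. It combines powered subsequence posteriors through their Wasserstein barycenter. They obtain an error that is negligible on the posterior scale $T^{-1/2}$ by assuming that the subsequence maximum likelihood estimators (MLEs) are unbiased.

This assumption fails in the simplest dependent models. An autoregressive coefficient or a transition probability estimated from $m$ observations has a bias of order $1/m$. Averaging over subsequences does not reduce it, and it reaches the posterior scale when $m$ is of order $T^{1/2}$.

The usual remedies change the estimator or the aggregation rule. The partition has received less attention, and Ou et al. treat equal lengths as a notational convenience. We ask: *can the subsequence MLEs be made unbiased by the choice of cut points alone?* Each subsequence is to decide from its own data when it ends, by a rule that does not involve the true parameter.

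For a scalar autoregressive coefficient, sequential analysis supplies an answer: stop when the observed information reaches a fixed level. With several parameters the information is a matrix, and one stopping time cannot fix all its entries. The problem appears overdetermined.

We show that it nevertheless has a solution for vector autoregressions and for finite Markov chains. If a subsequence has length proportional to its own estimate of $h(\theta)$, its bias changes by a multiple of $\mathcal I^{-1}\nabla\log h$, where $\mathcal I$ is the Fisher information. In both models, the existing bias has exactly this form, with $h$ given by a determinant of the transition operator. For Markov chains, the linearity of this determinant in each row gives cancellation to all orders.

Section 2 describes the models and cutting rules. Section 3 states the guarantees, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material at the end.

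## 2 Divide-and-conquer with data-dependent cuts

### 2.1 Two time-series models

**Model A** is the Gaussian autoregression of order $p$ in $\mathbb R^d$,
$$
X_t=Bz_{t-1}+\varepsilon_t,\qquad z_t=(1,X_t^\top,\dots,X_{t-p+1}^\top)^\top\in\mathbb R^q,\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathrm N(0,\Sigma).
$$
Here $q=1+dp$ and $\theta=(B,\Sigma)$. Let $\lambda_1,\dots,\lambda_{dp}$ be the eigenvalues of the companion matrix, and define
$$
Z(\theta)=(\det\Sigma)^{-q/2}\prod_i(1-\lambda_i)\prod_{i\le j}(1-\lambda_i\lambda_j). \tag{1}
$$

**Model M** is a Markov chain on $\{0,\dots,s\}$ with a known, strongly connected transition graph. This includes categorical series of any finite order. The parameter is the transition matrix $\theta=P=(p_{ij})$. Define
$$
Z(\theta)=\prod_{\lambda\ne1}(1-\lambda), \tag{2}
$$
where the product runs over the eigenvalues of $P$.

The two definitions have a common form. Apart from the factor involving $\Sigma$, each is the determinant of the identity minus the transition operator, acting on functions of the state modulo constants. In Model M all functions are used. In Model A only polynomials of degree at most two are used.

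### 2.2 Divide-and-conquer algorithm

Given cut points $0=t_0<t_1<\cdots$, let $K=\max\{k:t_k\le T\}$. For a prior $\Pi_0$, the subsequence posteriors are
$$
\Pi_{[k]}(\mathrm d\theta)\propto\Big\{\prod_{t=t_{k-1}+1}^{t_k}p_\theta(X_t\mid X_{t-p:t-1})\Big\}^{K}\,\Pi_0(\mathrm d\theta),\qquad k\le K,
$$
with $p=1$ in Model M. Conditioning on the preceding $p$ values is the buffered form of DC-BATS suggested in Remark 1 of Ou et al. (2021). The incomplete stretch after $t_K$ is dropped. The output is the barycenter (Agueh and Carlier, 2011)
$$
\overline\Pi=\operatorname*{argmin}_\mu\sum_{k=1}^K\mathrm W_2^2(\mu,\Pi_{[k]}).
$$
We compare it with the full posterior $\Pi$, based on all $T$ observations given the initial values. Both are joint distributions of the entire parameter.

### 2.3 Cutting rules

Each rule is restarted after every cut. It has a pilot size $n$ and a scale $c$, and produces subsequences with length of order $c$.

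> **Algorithm 1 (Model A).** Fix a positive function $h$.
> 1. Compute the MLE $\widetilde\theta$ from the first $n$ observations of the subsequence.
> 2. Draw $U$ uniformly from $[0,1]$.
> 3. Cut when the subsequence, including its pilot, has length $\lfloor c\,h(\widetilde\theta)+U\rfloor$.

Taking $h=1$ and an integer $c$ gives equal lengths. The *determinant rule* takes $h=\min\{\max(Z,1/\kappa),\kappa\}$ for a large constant $\kappa$.

In Model M every subsequence starts in state $0$. Its $l$th *layer* is the directed graph formed by its $l$th transition out of each of the states $1,\dots,s$. A layer is a *tree* if its edges lead from every state to $0$.

> **Algorithm 2 (Model M).**
> 1. Let $L$ be the index of the $n$th layer that is a tree. Let $\nu$ be the number of excursions from $0$ needed to observe $L$ layers.
> 2. Draw $G\sim\mathrm{Gamma}(L,1)$ and then $N^*\sim\mathrm{Poisson}(cn/G)$.
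> 3. Cut at the end of excursion number $\max(N^*,\nu)$.

Both rules need at most one pass through the data and no posterior sampling.

### 2.4 Comparison with relevant literature

Barycenters of powered posteriors were studied for independent data by Li et al. (2017) and Srivastava et al. (2018). Wang and Srivastava (2023) treat divide-and-conquer inference for hidden Markov models. These works and Ou et al. (2021) use partitions that do not depend on the observed values. The growth of the DC-BATS bias with $K$ is also visible in the experiments of Quiroz et al. (2026). Penalization (Firth, 1993) and resampling (Zhang et al., 2013) reduce bias by changing what each machine computes.

The closest work is in sequential analysis. Borisov and Konev (1977) and Lai and Siegmund (1983) stop a first-order autoregression at a fixed level of information. Galtchouk and Konev (2004) obtain uniform asymptotic normality of sequential estimators at higher orders. Two-stage sampling with a pivotal pilot goes back to Stein (1945). The bias caused by sequential sampling was calculated by Cox (1952) and Coad and Woodroofe (1998).

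The fixed-length bias in Model A is classical (Shaman and Stine, 1988; Pope, 1990). For Markov chains, cofactors of $I-P$ and of its empirical version occur in Whittle's (1955) work on transition counts. Our layers come from the stack representation used by Wilson (1996). Stefanov (1995) uses the exponential-family structure of a chain stopped at a return time.

To our knowledge, it has not been shown before that one stopping time can cancel the entire bias vector in these models, either to first order or beyond.

## 3 Theoretical guarantees

### 3.1 Notation

Norms, gradients and $\mathrm W_2$ use the Frobenius inner product. We write $a\ll b$ when $a/b\to0$ as $T\to\infty$. Model quantities are evaluated at the true value $\theta_0$ unless stated otherwise.

In Model A, write $z_t=Az_{t-1}+J\varepsilon_t$, where $J$ inserts $\varepsilon_t$ in the position of $X_t$. Let $\Gamma$ be the stationary mean of $z_tz_t^\top$. The inverse information and the first-order bias are
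$$
\mathcal I^{-1}(V_B,V_\Sigma)=(\Sigma V_B\Gamma^{-1},\,2\Sigma V_\Sigma\Sigma),
$$
$$
b=\Big(-\Sigma J^\top\sum_{j\ge0}\{\operatorname{tr}(A^{j+1})A^j+A^{2j+1}\}^\top\Gamma^{-1},\ -q\Sigma\Big). \tag{3}
$$

In Model M, let $\pi$ be the stationary row vector and $H=(I-P+\mathbf 1\pi)^{-1}$. The operator $\mathcal I^{-1}$ acts on row $i$ as $\{\operatorname{diag}(p_i)-p_ip_i^\top\}/\pi_i$, and
$$
b_{ij}=-p_{ij}\{H_{ji}-(PH)_{ii}\}/\pi_i. \tag{4}
$$
Within a subsequence, $N_{ij}$ counts the transitions from $i$ to $j$. We put $N_i=\sum_jN_{ij}$ and $\widehat p_{ij}=N_{ij}/N_i$.

### 3.2 Main assumptions

**Assumption 1 (Model).** The data follow Model A or Model M with a fixed parameter $\theta_0$. In Model A, all $|\lambda_i|<1$, the matrix $\Sigma$ is positive definite, and $z_0$ is fixed. In Model M, $p_{ij}>0$ on every edge of the graph, and the initial state is labelled $0$.

**Assumption 2 (Prior).** The prior has a finite second moment and a density that is continuous and positive at $\theta_0$.

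**Assumption 3 (Length function).** The function $h$ is measurable, bounded away from zero and infinity, and smooth near $\theta_0$.

The determinant rule satisfies Assumption 3 whenever $1/\kappa<Z(\theta_0)<\kappa$. One value of $\kappa$ therefore serves for any compact set of stable parameters.

### 3.3 Main results

The first lemma explains why one degree of freedom per cut is enough.

**Lemma 1.** *Under Assumption 1, $b=\mathcal I^{-1}\nabla\log Z$ in both models.*

**Theorem 1 (Autoregressions).** *Suppose Assumptions 1–3 hold in Model A. Use Algorithm 1 with $n=\lceil T^{1/4}\rceil$ and $T^{1/4}\ll c\ll T$, and put $m=c\,h(\theta_0)$. Then $Km/T\to1$ in probability, and*
$$
T^{1/2}\,\mathrm W_2(\overline\Pi,\Pi)=\frac{T^{1/2}}{m}\Big\|\mathcal I^{-1}\nabla\log\frac Zh\,(\theta_0)\Big\|+o_P(1). \tag{5}
$$
*In particular:*

*(a) For the determinant rule with $1/\kappa<Z(\theta_0)<\kappa$, the left side tends to zero in probability throughout this range of $c$.*

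*(b) Let $c=O(T^{1/2})$, and let the assumptions hold at every point of a connected open set. The left side tends to zero at every point of that set if and only if $h$ is proportional to $Z$ there.*

Thus the determinant rule permits $1\ll K\ll T^{3/4}$. Every length function not proportional to $Z$ fails somewhere when $K$ is of order $T^{1/2}$. Equal lengths then fail at every parameter, because the second component of (3) never vanishes.

The result for Markov chains rests on a nearly exact formula for the law of the counts. Let $\xi=cn/G_0$ with $G_0\sim\mathrm{Gamma}(n,1)$, and put $F(x)=\mathbb Ee^{-x\xi}$. The function $F$ does not depend on $P$.

**Lemma 2.** *Under Assumption 1 in Model M, there are $C,\epsilon,\eta>0$ such that the following holds for $n\ge C$ and $c\ge Cn$. For all edge weights $w_{ij}\in[1-\eta,1]$, a subsequence produced by Algorithm 2 satisfies*
$$
\Big|\mathbb E\prod_{i,j}w_{ij}^{N_{ij}}-F\big(\det(I-Q)\big)\Big|\le Ce^{-\epsilon n},\qquad Q=(p_{ij}w_{ij}). \tag{6}
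$$

Suppose only row $i$ is weighted. The second term in (6) is then the generating function of a multinomial sample from that row, with a size independent of its outcomes. One cut achieves this for every row, although the rows remain dependent on each other.

**Theorem 2 (Markov chains).** *Suppose Assumptions 1 and 2 hold in Model M.*

*(a) With equal lengths $m$, where $T^{1/3}\ll m\ll T$,*
$$
T^{1/2}\,\mathrm W_2(\overline\Pi,\Pi)=\frac{T^{1/2}}m\|\mathcal I^{-1}\nabla\log Z\|+o_P(1).
$$

*(b) There are $C,\epsilon>0$, locally uniform in $P$, such that Algorithm 2 with $n\ge C$ and $c\ge Cn$ gives*
$$
\max_{i,j}|\mathbb E\,\widehat p_{ij}-p_{ij}|\le Cc\,e^{-\epsilon n}.
$$

*(c) With Algorithm 2 and $\log T\ll n\ll c\ll T$, we have $KcZ/T\to1$ and $T^{1/2}\mathrm W_2(\overline\Pi,\Pi)\to0$ in probability.*

Part (c) permits $1\ll K\ll T/\log T$. If $n$ is a small fixed multiple of $c$, the bias in part (b) is exponentially small in the subsequence length.

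**Remark 1.** For rules with bounded length, exponential decay is the best possible. Take two states, any stopping time bounded by $\ell$, and any bounded estimator $\widehat p_{10}$. Its bias $f(p_{01},p_{10})$ is a polynomial of degree at most $\ell$. When $p_{01}=0$ the chain never leaves $0$, so $|f(0,0)-f(0,1)|=1$. Apply Chebyshev's bound on the growth of a polynomial outside an interval to each variable. It gives $\sup|f|\ge C^{-\ell}/2$ on any fixed rectangle, with $C$ depending only on the rectangle. When $n$ is proportional to $c$, Algorithm 2 can be capped at a large multiple of $c$ without losing its exponential bound, by (S6) below.

## 4 Examples

### 4.1 Scalar autoregressions

For $X_t=\mu+\varphi X_{t-1}+\varepsilon_t$, formula (1) gives $Z=(1-\varphi)(1-\varphi^2)/\sigma^2$. With equal lengths, the leading displacement of $\varphi$ is $-(1+3\varphi)/m$. In posterior standard deviations its size is
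$$
K(1+3\varphi)\{T(1-\varphi^2)\}^{-1/2}.
$$
This is about $1.8$ for $T=10^5$, $K=20$ and $\varphi=0.99$. The determinant rule removes this term together with the corresponding terms for $\mu$ and $\sigma^2$.

At higher orders one might try to equalize the determinant of the information about the autoregressive coefficients. That determinant is $\prod_{i,j}(1-\lambda_i\lambda_j)^{-1}$. It counts each pair of distinct roots twice, whereas the cancellation requires each pair to be counted once.

### 4.2 Two states

Here $Z=p_{01}+p_{10}$, and equal lengths give $\widehat p_{01}$ the leading bias $p_{01}(1-p_{01})/(mp_{10})$. For coin tosses this is the streak selection bias discussed by Miller and Sanjurjo (2018).

A layer is a tree when its single transition is $1\to0$. Algorithm 2 therefore makes about $cp_{10}$ visits to state $0$, a number determined by the other row. The visits to state $1$ then number about $cp_{01}$, which is again determined by the other row. Lemma 2 shows that this symmetry extends from typical values to generating functions.

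## 5 Discussion

In both models, the $T^{1/2}$ limit on the number of subsequences comes from the equal partition. It can be lifted while keeping the powers, the weights and the aggregation rule unchanged.

The results concern fixed parameters in correctly specified models, and do not cover unit roots. Both models also have sufficient statistics that could be pooled directly. The theorems should therefore be read as statements about the barycenter and about sequential estimation, and not as faster algorithms for these models.

Two questions remain open. We do not know whether vector autoregressions admit cancellation to all orders, so the exponent $3/4$ is not claimed to be optimal. We also do not know which other models, such as GARCH or hidden Markov models, have a leading bias that is a Fisher gradient.

## Supplementary Material

Positive constants $C$ and $\epsilon$ may change from line to line. The process and the cuts are continued beyond time $T$. The filtration $\mathcal F_t$ contains the observations and the auxiliary draws made by time $t$.

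### S1 Reduction to one subsequence

Let $\widehat\theta_k$ be the MLE of subsequence $k$. In Model A, let $\widehat\Gamma_k$ be its average of $z_{t-1}z_{t-1}^\top$. In Model M, let $\widehat\Gamma_k$ be its vector of state frequencies, and put $\Gamma=\pi$. Define a martingale in the two models by
$$
M_t=\sum_{r\le t}(\varepsilon_rz_{r-1}^\top\Gamma^{-1},\ \varepsilon_r\varepsilon_r^\top-\Sigma),\qquad
(M_t)_{ij}=\frac1{\pi_i}\sum_{r\le t}1_{\{X_{r-1}=i\}}(1_{\{X_r=j\}}-p_{ij}).
$$
Its increments have bounded variance, and the full-data MLE is $\theta_0+M_T/T+o_P(T^{-1/2})$. Optional stopping applies at the cuts. They are bounded in Model A, while in Model M they are integrable and the increments are bounded.

**Lemma 3.** *Let Assumptions 1 and 2 hold and let $m\ll T$. Suppose $e_k$ is $\mathcal F_{t_k}$-measurable, $\beta=\beta_T$ is deterministic, and:*

1. *Uniformly over $k\le2T/m$, in probability, $(t_k-t_{k-1})/m\to1$ and $(\widehat\theta_k,\widehat\Gamma_k)\to(\theta_0,\Gamma)$. With probability tending to one, $e_k=\widehat\theta_k-\theta_0$ for all these $k$.*
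2. *The remainders $R_k=e_k-(M_{t_k}-M_{t_{k-1}})/m$ satisfy $\sup_k\mathbb E\|R_k\|^2=o(1/m)$.*
3. *$\sup_k\mathbb E\|\mathbb E(e_k\mid\mathcal F_{t_{k-1}})-\beta\|=o(T^{-1/2})$.*

*Then $Km/T\to1$ in probability and $T^{1/2}\mathrm W_2(\overline\Pi,\Pi)=T^{1/2}\|\beta\|+o_P(1)$.*

**Proof.** Condition 1 gives $Km/T\to1$ and $t_K/T\to1$.

*Shape of the posteriors.* Each posterior is proportional to $\exp\{-T'D(\theta)\}\Pi_0(\mathrm d\theta)$, where $T'=K(t_k-t_{k-1})$ for a subsequence and $T'=T$ for the full data. In Model A,
$$
2D=\log\det(\Sigma\widehat\Sigma^{-1})+\operatorname{tr}\big[\Sigma^{-1}\{\widehat\Sigma+(B-\widehat B)\widehat\Gamma(B-\widehat B)^\top\}\big]-d.
$$
In Model M, $D=\sum_i\widehat\Gamma_i\,\mathrm{KL}(\widehat p_i\,\|\,p_i)$.

Consider any deterministic sequence with $T'/T\to1$ and $(\widehat\theta,\widehat\Gamma)\to(\theta_0,\Gamma)$. The function $D$ is smooth and has its minimum zero at $\widehat\theta$, with Hessian tending to $\mathcal I$. The formulas also give $D\ge\epsilon\min(1,\|\theta-\widehat\theta\|^2)$.

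Near $\theta_0$, substitute $\theta=\widehat\theta+T^{-1/2}u$ and apply dominated convergence with weight $1+\|u\|^2$. The remaining region contributes an exponentially small amount, by Assumption 2. Hence the posterior is within $o(T^{-1/2})$ of $\mathrm N(\widehat\theta,\mathcal I^{-1}/T)$ in $\mathrm W_2$. Since the sequence was arbitrary, Condition 1 makes this approximation uniform over $k\le K$, in probability.

*Shape of the barycenter.* Squared $\mathrm W_2$ distance is the squared distance between the means plus the squared distance between the centred laws. The mean of $\overline\Pi$ is therefore the average of the means, and its centred version is a barycenter of the centred laws.

Suppose all the centred laws are within $\delta$ of one centred Gaussian. By minimality, their barycenter is within $\delta$ of at least one of them, and so within $2\delta$ of the Gaussian. With $\bar e=K^{-1}\sum_{k\le K}e_k$, it follows that
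$$
\mathrm W_2(\overline\Pi,\Pi)=\|\bar e-M_T/T\|+o_P(T^{-1/2}).
$$

*Location.* Put $r_k=\mathbb E(R_k\mid\mathcal F_{t_{k-1}})=\mathbb E(e_k\mid\mathcal F_{t_{k-1}})$. Then
$$
\bar e=\frac{M_{t_K}}{Km}+\beta+\frac1K\sum_{k\le K}(r_k-\beta)+\frac1K\sum_{k\le K}(R_k-r_k).
$$
The first average is $o_P(T^{-1/2})$ by Condition 3. So is the second, by Condition 2 and Doob's inequality over $k\le2T/m$. Finally, Doob's inequality on $[(1-\delta)T,T]$, with $\delta$ arbitrarily small, gives $M_{t_K}-M_T=o_P(T^{1/2})$. Since $M_T=O_P(T^{1/2})$, the result follows. ∎

### S2 Proof of Lemma 1

In Model A, the eigenvalues of $A$ are $1,\lambda_1,\dots,\lambda_{dp}$. Expanding the logarithms in (1) gives
$$
\log Z=-\frac q2\log\det\Sigma-\sum_{j\ge1}\frac{(\operatorname{tr}A^j)^2+\operatorname{tr}A^{2j}-2}{2j}.
$$
Since $\mathrm dA=J\,\mathrm dB$, we have $\nabla_B\operatorname{tr}A^j=j(A^{j-1}J)^\top$. The matrices $A^jJ$ decay geometrically, locally uniformly in $B$, so we may differentiate term by term:
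$$
\nabla_B\log Z=-J^\top\sum_{j\ge1}\{\operatorname{tr}(A^j)A^{j-1}+A^{2j-1}\}^\top,\qquad\nabla_\Sigma\log Z=-\frac q2\Sigma^{-1}.
$$
Applying $\mathcal I^{-1}$ gives (3).

In Model M, $Z=\det(I-P+\mathbf 1\pi)$. Because $H\mathbf 1=\mathbf 1$ and $(\mathrm d\pi)\mathbf 1=0$, we have $\mathrm d\log Z=-\sum_{i,j}H_{ji}\,\mathrm dp_{ij}$. Applying $\mathcal I^{-1}$ gives (4). ∎

### S3 Proof of Theorem 1

In Steps 1–3, time is measured from the start of one subsequence, and we condition on its initial vector $z_0$. Bounds written $O(\cdot)$ may contain a factor $(1+\|z_0\|)^C$.

**Step 1: moments.** Put
$$
\zeta_t=(\varepsilon_tz_{t-1}^\top,\ \varepsilon_t\varepsilon_t^\top-\Sigma,\ z_{t-1}z_{t-1}^\top-\Gamma),\qquad S_j=\sum_{t\le j}\zeta_t.
$$
The $\zeta_t$ are quadratic functions of a stable Gaussian autoregression. By Wick's formula, their joint cumulants decay geometrically in the spread of the time indices and approach their stationary values geometrically. Summing cumulants gives, for some $\lambda<1$ and every $r$,
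$$
\begin{gathered}
\mathbb ES_j=u(z_0)+O(\lambda^j),\qquad \mathbb ES_j^{\otimes2}=j\Omega+O(1),\qquad \mathbb ES_j^{\otimes3}=O(j),\\
\mathbb E\|S_j\|^r=O(j^{r/2}),\qquad \mathbb E\{S_j\otimes u(z_j)\}=O(1).
\end{gathered}\tag{S1}
$$
Here $\Omega$ is the long-run covariance and $u$ is a quadratic polynomial. The first two components of $S_j$ are martingales, so those of $u$ vanish.

**Step 2: the estimator.** The MLE from $j$ observations is $\theta_0+\phi(S_j/j)$, where
$$
\phi(x)=\big(x_1(\Gamma+x_3)^{-1},\ x_2-x_1(\Gamma+x_3)^{-1}x_1^\top\big).
$$
Its linear and quadratic parts are
$$
\phi_1(x)=(x_1\Gamma^{-1},x_2),\qquad\phi_2(x)=-(x_1\Gamma^{-1}x_3\Gamma^{-1},\ x_1\Gamma^{-1}x_1^\top).
$$
We have $\phi_1(S_j)=M_j$, and the covariance of $\phi_1$ under $\Omega$ is $\mathcal I^{-1}$.

The mean of $\phi_2$ under $\Omega$ is $b$. Indeed, its second component is $-q\Sigma$. Its first component, with stationary expectations, is
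$$
-\sum_{j\ge0}\mathbb E\big(\varepsilon_1z_0^\top\Gamma^{-1}z_{j+1}z_{j+1}^\top\big)\Gamma^{-1}.
$$
Write $z_{j+1}$ as $A^{j+1}z_0+A^jJ\varepsilon_1$ plus later noise. Only the two cross products of the displayed terms contribute. They give $\operatorname{tr}(A^{j+1})\Sigma J^\top(A^j)^\top$ and $\Sigma J^\top(A^{2j+1})^\top$, as in (3).

Choose a smooth, compactly supported $\psi$ that equals $\phi$ near zero. For a subsequence of length $N$, set $e=\psi(S_N/N)$.

**Step 3: the bias.** Define
$$
x=S_n/n,\qquad\alpha=n/m,\qquad\rho(x)=h(\theta_0)/h\{\theta_0+\phi(x)\}.
$$
Then $N$ is a randomized rounding of $m/\rho(x)$. Assumption 3 gives $m/C\le N-n\le Cm$ for large $T$, and $|N/m-1|\le C(\|x\|+1/m)$.

Condition on the pilot and on $U$, which fixes $N$. Expand $\psi$ about $y=nx/N$ through order three, and apply (S1) to $S_N-S_n$. This gives
$$
\mathbb E(e\mid\text{pilot},U)=\psi(y)+\frac{\psi'(y)u(z_n)}N+\frac{N-n}{2N^2}\psi''(y)[\Omega]+O\{m^{-2}(1+\|z_n\|)^C\}. \tag{S2}
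$$

Since $\psi'(0)u=0$, the second term equals $m^{-2}\psi''(0)[S_n,u(z_n)]$ with an error at most
$$
Cnm^{-2}(\|x\|^2+\|x\|/m)\|u(z_n)\|.
$$
Its expectation is therefore $O(m^{-2})$ by (S1).

In the first and third terms, averaging over $U$ replaces $N$ by $m/\rho(x)$ with error $O(m^{-2})$. This holds because the rounding error has mean zero and both terms have second derivative $O(m^{-2})$ in $N$. Hence
$$
\mathbb Ee=\alpha\,\mathbb Eg_1(x)+m^{-1}\mathbb Eg_2(x)+O(m^{-2}),
$$
where, writing $\rho=\rho(x)$,
$$
g_1(x)=\alpha^{-1}\psi(\alpha\rho x),\qquad g_2(x)=\tfrac12(\rho-\alpha\rho^2)\psi''(\alpha\rho x)[\Omega].
$$

Uniformly in $\alpha\in(0,1]$, both functions have bounded derivatives through order four near zero. Globally, $\|g_1(x)\|\le C\|x\|$ and $\|g_2(x)\|\le C$. The following expansions thus hold for all $x$:
$$
\begin{aligned}
g_1(x)&=\phi_1(x)+\alpha\phi_2(x)-\phi_1(x)\langle\nabla\log h,\phi_1(x)\rangle+\text{cubic}+O(\|x\|^4),\\
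g_2(x)&=(1-\alpha)b+\text{linear}+O(\|x\|^2).
\end{aligned}
$$
Now $\mathbb E\phi_1(x)=0$. By (S1),
$$
\mathbb Eg_1=n^{-1}(\alpha b-\mathcal I^{-1}\nabla\log h)+O(n^{-2}),\qquad\mathbb Eg_2=(1-\alpha)b+O(n^{-1}).
$$
Combining these with Lemma 1 yields
$$
\mathbb Ee=m^{-1}\mathcal I^{-1}\nabla\log(Z/h)+O\{(nm)^{-1}\}. \tag{S3}
$$
Also $\|e-M_N/m\|\le C\|S_N/N\|^2+\|M_N\|\,|1/N-1/m|$. Conditioning on the pilot and using (S1) again gives
$$
\mathbb E\|e-M_N/m\|^2=O\{(nm)^{-1}\}. \tag{S4}
$$

**Step 4: all subsequences.** Conditioning on each pilot gives, for every $r\ge1$,
$$
\mathbb E\|z_{t_k}\|^r\le C+C\lambda^{m/C}\,\mathbb E\|z_{t_{k-1}}\|^r.
$$
For large $T$ these moments are bounded uniformly in $k$. The polynomial factors in (S3) and (S4) therefore have bounded expectations.

Since $nm\gg T^{1/2}$, Conditions 2 and 3 of Lemma 3 hold with $\beta=m^{-1}\mathcal I^{-1}\nabla\log(Z/h)$. Condition 1 follows from the moment bounds in (S1) and a union bound, because $n\ge T^{1/4}$. This proves (5).

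Part (a) follows because $h=Z$ near $\theta_0$. In part (b), $T^{1/2}/m$ is bounded below, so convergence is equivalent to $\nabla\log(Z/h)=0$ at each point. ∎

### S4 Proof of Lemma 2

Let $\tau_i(P)$ be the principal minor of $I-P$ obtained by deleting row and column $i$. We use the matrix-tree theorem and the Markov chain tree theorem (see Anantharam and Tsoucas, 1989). They state that $\tau_i$ is the total weight of the spanning trees directed towards $i$, and that $\pi_i=\tau_i/\sum_j\tau_j$. The characteristic polynomial of $I-P$ shows that $\sum_j\tau_j=Z$.

**Step 1: the number of excursions.** The successive transitions out of the different states form independent i.i.d. sequences. The layers are therefore i.i.d., and each is a tree with probability $\tau_0$.

A geometric sum of unit exponentials is exponential, so $\tau_0G\sim\mathrm{Gamma}(n,1)$. Thus $N^*$ is mixed Poisson with random mean $\tau_0\xi$. For every admissible $P$,
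$$
\mathbb E_P\,g^{N^*}=F\{(1-g)\tau_0(P)\},\qquad0\le g\le1. \tag{S5}
$$

Chernoff's bound gives $\mathbb P(L>x)\le Ce^{-\epsilon x}$ for $x\ge2n/\tau_0$. Each excursion visits any given state with probability bounded below. A second Chernoff bound then gives $\mathbb P(\nu>x)\le Ce^{-\epsilon x}$ for $x\ge C_1n$, with $C_1$ a suitable constant. Also $\mathbb P(\xi<c/2)\le e^{-\epsilon n}$.

When $c/n$ is large enough, a Poisson tail bound now shows that the actual number of excursions $N_0=\max(N^*,\nu)$ satisfies
$$
\mathbb P(N_0\ne N^*)\le Ce^{-\epsilon n}.
$$
All these constants are locally uniform in $P$.

**Step 2: change of measure.** For $i\ne0$, let $v_i$ be the expected product of the weights $w$ along a path from $i$ until it reaches $0$. Put $v_0=1$, and let $g\le1$ be the expected product along one excursion from $0$. First-step analysis shows that
$$
P'_{ij}=Q_{ij}v_j/v_i\quad(i\ne0),\qquad P'_{0j}=Q_{0j}v_j/g
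$$
defines a transition matrix on the same graph. It tends to $P$ as the weights tend to one.

By telescoping, the $Q$-weight of any excursion is $g$ times its $P'$-probability. Given the path, the probability that Algorithm 2 stops after $r$ excursions depends only on those $r$ excursions, and not on the transition matrix. Summing over $r$ and over paths gives
$$
\mathbb E_P\prod_{i,j}w_{ij}^{N_{ij}}=\mathbb E_{P'}\,g^{N_0}.
$$
For $\eta$ small, Step 1 applies at $P'$. By (S5), the right side is within $Ce^{-\epsilon n}$ of $F\{(1-g)\tau_0(P')\}$.

**Step 3: the determinant.** Conjugating $Q$ by $\operatorname{diag}(v)$ gives $P'$ with its row $0$ multiplied by $g$. Linearity of the determinant in that row yields
$$
\det(I-Q)=g\det(I-P')+(1-g)\tau_0(P')=(1-g)\tau_0(P').
$$
This proves (6). ∎

### S5 Proof of Theorem 2

**Part (a).** Consider one subsequence with any initial state. Put $e=\widehat P-P$, or $e=0$ if some row is unobserved. Let $\Delta_i=N_i/(m\pi_i)-1$. Since $(I-P)H=I-\mathbf 1\pi$,
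$$
m\pi_i\Delta_i=\sum_{t\le m}\{H_{X_t,i}-(PH)_{X_{t-1},i}\}+O(1).
$$
The sum is a martingale with bounded increments. Thus $\Delta_i$ and $M_m/m$ are $O(m^{-1/2})$ in every $L^r$. Expanding $1/(1+\Delta_i)$ on the event that all $|\Delta_i|\le1/2$ gives
$$
e_{ij}=m^{-1}(M_m)_{ij}(1-\Delta_i)+O_{L^2}(m^{-3/2}).
$$
The covariance of $(M_m)_{ij}$ with the martingale above is
$$
(\mathbb EN_i/\pi_i)\,p_{ij}\{H_{ji}-(PH)_{ii}\}.
$$
Hence $\mathbb Ee=b/m+O(m^{-3/2})$. As $m\gg T^{1/3}$, Conditions 2 and 3 of Lemma 3 hold with $\beta=b/m$, and a union bound gives Condition 1. Lemma 1 completes the proof.

**Bounds for Algorithm 2.** Put $m=cZ=c\tau_0/\pi_0$, and let $N$ be the length of a subsequence. Excursions have exponential moments, and each contains on average $\pi_ip_{ij}/\pi_0$ transitions from $i$ to $j$.

Gamma and Poisson tail bounds concentrate $N^*/(c\tau_0)$ at one. By Step 1 of Section S4, the same is true of $N_0/(c\tau_0)$. Sandwiching the counts between sums over fixed numbers of excursions gives, for each $\delta>0$,
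$$
\mathbb P\Big(\max_{i,j}|N_{ij}/m-\pi_ip_{ij}|>\delta\Big)\le C_\delta e^{-\epsilon_\delta n}. \tag{S6}
$$
The tail bound for $\nu$ and the inverse-gamma moments give $\mathbb EN_0^4\le Cc^4$. Rosenthal's inequality for the stopped sum of excursion lengths then gives $\mathbb EN^4\le Cc^4$.

**Part (b).** Fix $i$, give each edge $(i,j)$ a weight $w_j$, and give all other edges weight one. The columns of the adjugate of $I-P$ lie in its kernel, so they are constant vectors. Every cofactor in row $i$ therefore equals $\tau_i$, and
$$
\det(I-Q)=\tau_i\sum_jp_{ij}(1-w_j).
$$
Define
$$
\Psi(w)=\mathbb E\prod_jw_j^{N_{ij}},\qquad\Psi^*(w)=F\Big\{\tau_i\sum_jp_{ij}(1-w_j)\Big\}.
$$

Lemma 2 gives $|\Psi-\Psi^*|\le Ce^{-\epsilon n}$ when all $w_j\ge1-\eta$. If some $w_j<1-\eta$, monotonicity bounds both functions by $F(\eta\tau_ip_{ij})+Ce^{-\epsilon n}$. Since $F(x)\le e^{-\epsilon n}+e^{-xc/2}$, the bound on $|\Psi-\Psi^*|$ holds on the whole unit cube, with new constants.

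The second derivatives of both functions are at most $Cc^2$ on the cube. A one-sided difference with step $e^{-\epsilon n/2}/c$ therefore gives
$$
|\partial_j\Psi-\partial_j\Psi^*|\le Cc\,e^{-\epsilon n/2}.
$$
Algorithm 2 ensures that $N_i\ge1$, so
$$
\int_0^1\partial_j\Psi(z\mathbf 1)\,\mathrm dz=\mathbb E\frac{N_{ij}}{N_i},\qquad\int_0^1\partial_j\Psi^*(z\mathbf 1)\,\mathrm dz=p_{ij}\{1-F(\tau_i)\}.
$$
Subtracting these identities and using $F(\tau_i)\le Ce^{-\epsilon n}$ proves part (b).

**Part (c).** The subsequences are i.i.d. by the strong Markov property. Apply Lemma 3 with $e_k=\widehat P_k-P$ and $\beta=0$. Since $n\gg\log T$, Condition 1 follows from (S6) and a union bound, and Condition 3 follows from part (b).

For Condition 2, the remainder of one subsequence is
$$
R_{ij}=\frac{(M_N)_{ij}}m\Big(\frac{m\pi_i}{N_i}-1\Big).
$$
Fix a small $\delta$. Outside the exceptional event in (S6), the contribution to $\mathbb ER_{ij}^2$ is at most $C\delta^2/m$, because $\mathbb E\|M_N\|^2\le C\,\mathbb EN\le Cm$. On that event, use $|R_{ij}|\le1+CN/m$, the fourth-moment bound and the Cauchy–Schwarz inequality. The contribution is at most $C_\delta e^{-\epsilon_\delta n/2}=o(1/m)$. Letting $\delta\downarrow0$ verifies Condition 2 and completes the proof. ∎
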